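# The Cost of Random Update Order in Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—*It is shown that a Boltzmann machine which updates one uniformly random processor per step can evaluate any threshold circuit with $s$ gates and polynomially bounded weights in $s^{4/3}$ steps, up to a polylogarithmic factor. Up to such factors, $s\sqrt d$ steps suffice at depth $d$, and Boolean circuits and multitape Turing machines are simulated without slowdown. The machines have symmetric, polynomially bounded weights and constant temperature. If the gates must be evaluated on-line, then the exponent $4/3$ is optimal, and so is the square root for $d\le s^{2/3}$. This lower bound holds for any number of processors, asymmetric real weights and any temperature function.*

**Keywords**—Boltzmann machine, Computational complexity, Glauber dynamics, On-line computation, Sequential operation, Threshold circuit.

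## 1. INTRODUCTION

A model of neural computation is best understood when it can be translated both into and out of a conventional one. Parberry and Schnitger (1989) supplied one direction for the Boltzmann machine of Ackley, Hinton, and Sejnowski (1985). They showed that a machine with small weights which runs for polynomial time $T$ has threshold circuits of polynomial size and depth $O(T)$. Their theorem includes *sequential operation*, in which each clock tick updates a single processor chosen at random.

This paper asks how much computation such a tick can perform. If the order of updates could be prescribed, a circuit with $s$ gates would take $O(s)$ steps. Under random order the processor which is needed next is rarely the one chosen. The obvious simulation uses one processor per gate and waits for each layer to settle. It takes $O(sd\log s)$ steps at depth $d$, which may be quadratic in $s$. No better general bound appears to have been recorded.

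Write $\tilde O$ for a bound which ignores factors polylogarithmic in $s$. It will be shown that a circuit with $s$ gates, $e$ wires, depth $d$ and polynomially bounded weights can be evaluated in time

$$\tilde O\big(\min\{s+e,\ s\sqrt d,\ s^{4/3}\}\big)$$

by a symmetric machine at constant temperature. The simulation also works *on-line*, meaning that each gate must be reported before the next input bit is seen. For on-line evaluation, each of the three terms is optimal up to a polylogarithmic factor in the range where it does not exceed $s^{4/3}$. No lower bound is proved for ordinary evaluation.

The exponent has a simple source. A run of $b$ consecutive gates has about $b^2$ internal weights, which can be fetched as data in time about $b^2$. Alternatively, the weights of all $s/b$ runs can be stored in the connections between two sets of $\sqrt{sb}$ processors, and these can be swept in time about $\sqrt{sb}$. The cheaper method costs $\min\{b,\sqrt{s/b}\}$ per gate, which is largest at $b=s^{1/3}$.

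Gupta and Maass (1991) simulate threshold circuits by symmetric Boltzmann machines, and Orponen (1997) simulates synchronous threshold networks by asynchronous ones; see also the survey by Šíma and Orponen (2003). These constructions do not address the cost of waiting for a random choice. Machta and Greenlaw (1996) prove P-completeness for Ising dynamics when the random choices are part of the input. In the other direction, Feng, Hayes, and Yin (2021) and Liu and Yin (2022) simulate $T$ random updates on $N$ sites in parallel time $O(T/N+\log N)$, under conditions which limit the influence of sites on one another. In the machines built here, $O(\log^2N)$ updates per processor carry out $N/(\log N)^{O(1)}$ steps of a Turing machine.

Several tools are borrowed. The use of a heavily weighted symmetric counter to drive lighter circuitry follows Orponen (1996); such counters were studied by Goles and Martínez (1989), among others. The recursion on intervals is in the spirit of Fischer and Stockmeyer (1974) and Pippenger and Fischer (1979). Storing a table in a square array of weights is the device of Lupanov (1973) and Indyk (1995). The lower bound counts behaviours one gate at a time, as do Baum and Haussler (1989).

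Seven sections follow. Section 2 defines the model. Section 3 shows that uniform choice can imitate unequal update rates. Section 4 builds a symmetric clock for recursive programs, and Section 5 uses it to execute them. Section 6 supplies programs for threshold circuits, which completes the upper bound. Section 7 proves the lower bound, and Section 8 reviews the assumptions.

## 2. MACHINES AND CIRCUITS

A *machine* consists of:

1. A set of $N$ *processors*, each active (state 1) or inactive (state 0). Some are *inputs*, whose states are set from outside. The others have prescribed initial states.
2. Real *weights* $w(u,v)$ and *thresholds* $h(v)$.
3. A *temperature function* $\tau(v,t)>0$.

At step $t$ a processor $v$ is chosen uniformly at random. Unless it is an input, it becomes active with probability $1/(1+\exp(-\Delta/\tau(v,t)))$ and inactive otherwise. Here the *net input* $\Delta$ is the sum of $w(u,v)$ over all active $u$, less $h(v)$. A machine is *standard* if its weights and thresholds are integers, $w(u,v)=w(v,u)$, $w(v,v)=0$ and $\tau\equiv1$. A standard machine performs the Glauber dynamics of an Ising model.

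A *circuit* is a sequence of gates $z_1,\dots,z_s$ with integer coefficients, acting on bits $x_1,\dots,x_s$ by the rule

$$z_i=1\quad\text{iff}\quad a_ix_i+\sum_{j<i}w_{ij}z_j\ge\theta_i .$$

A *wire* is a pair $(j,i)$ with $w_{ij}\ne0$. The *depth* is the least number of intervals into which the sequence can be cut so that no wire has both ends in one interval. A conventional threshold circuit takes this form when it is listed layer by layer, with its inputs as the first layer. Coefficients are *small* if they are bounded in absolute value by $s^{O(1)}$.

Two kinds of evaluation are considered, each with error probability at most $1/3$ for every $x$.

In *ordinary evaluation* in time $T$, the machine has an input processor for each $x_i$. A designated output processor must hold $z_s$ after $T$ steps.

In *on-line evaluation* there is a single input processor, the *port*, and there are two disjoint sets $O_0,O_1$ of non-input processors. The machine *announces* the bit $a$ whenever a step gives $O_a$ a strict majority of active members which it lacked before that step. The port holds $x_1$ initially, and is set to $x_{i+1}$ immediately after the $i$th announcement. The first $s$ announcements must be $z_1,\dots,z_s$, and must be made within $T$ steps. Sets are used because a single processor is visited only about once in $N$ steps.

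## 3. UNEQUAL UPDATE RATES

It is easier to design a deterministic device in which some parts are updated more often than others. A *network* has Boolean *cells*, some of them inputs and the rest initially 0. It is specified by a multilinear polynomial $\Psi$ in the cells, of degree at most two and with integer coefficients, and by an integer *multiplicity* $m_u\ge1$ for each cell $u$. Inputs have multiplicity 1. Put $N=\sum_u(2m_u-1)$.

In each step, independently of the past, at most one cell is updated, and it is $u$ with probability $m_u/N$. An update sets a non-input cell $u$ to 1 if its *field*

$$\Phi_u=\Psi|_{u=1}-\Psi|_{u=0}$$

is positive, and to 0 otherwise. A cell is *unstable* if an update would change it.

**Lemma 1:** For every network, every $T$ and every $0<\delta<1$, there is a standard machine with a group of $2m_u-1$ processors for each cell $u$, which can be coupled to the network as follows. With probability at least $1-\delta$, the majority state of each group equals the state of its cell throughout the first $T$ steps. The weights and thresholds are polynomially bounded in $N$, $\log(T/\delta)$ and the largest coefficient of $\Psi$.

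*Proof:* Let $c_u$ be the number of active processors in group $u$, less $m_u-1$. Start with $c_u$ equal to the state of $u$. Choose an integer $M$ larger than every Boolean value of every $|2\Phi_u-1|$, and put $\lambda=\lceil\ln(T/\delta)\rceil$. A member $v$ of group $u$, whose own state is $y_v$, is given the net input

$$\Delta=\lambda\big(2\Phi_u(c)-1+M(y_v-c_u)\big).$$

This is affine in the processor states, and $y_v$ cancels from it. Two members of one group are joined by weight $-\lambda M$. Members of distinct groups $u,u'$ are joined by $2\lambda$ times the coefficient of $uu'$ in $\Psi$. The machine is therefore standard.

While all the $c_u$ are Boolean, $|\Delta|\ge\lambda$. So each step disobeys the sign of $\Delta$ with probability at most $\delta/T$. Suppose that the sign is obeyed. A member with $y_v\ne c_u$ keeps its state. A member with $y_v=c_u$ becomes active iff $\Phi_u>0$, which keeps $c_u$ Boolean and gives it its updated value. Exactly $m_u$ members have $y_v=c_u$, whether $c_u$ is 0 or 1. □

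The proof allows the inputs to be changed in response to the cells. The inhibition within a group is the $k$-out-of-$n$ rule of Tagliarini, Christ, and Page (1991). Here it serves to multiply an update rate.

## 4. PROGRAMS AND THEIR CLOCKS

A *program* has read-only Boolean inputs, and Boolean variables which are initially 0 and are partitioned into *banks*. An *instruction* $\iota$ overwrites one bank $A_\iota$. It sets each $y\in A_\iota$ to 1 iff $F_{\iota,y}\ge0$, where $F_{\iota,y}$ is an integer affine form in the inputs and the variables outside $A_\iota$. Its *cost* is $|A_\iota|$, however many variables it reads. Every bank is written by some instruction.

The instructions are arranged in *procedures* $P_0,\dots,P_K$. Each is a list of at most $L$ instructions and calls, including at least one instruction. Procedure $P_0$ makes no calls, and for $k\ge1$ procedure $P_k$ makes exactly $r$ calls to $P_{k-1}$, where $r$ is odd. The program is run by executing $P_K$ once. Its cost is the total cost of the instructions executed, counted with repetition.

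For on-line use, one instruction is an *announcing instruction*. It does not read the port, and its bank has two variables, numbered 0 and 1, of which it sets at most one. Setting variable $a$ announces $a$ and advances the port.

The *clock* of a program is a set of cells, written as *spins* $\sigma=2u-1\in\{-1,+1\}$. It depends on positive integers $\ell$ and $G$, which are fixed in the next section. Procedure $P_k$ is translated from left to right into a *chain* $\sigma_{k,1},\dots,\sigma_{k,n_k}$:

1. An instruction becomes a *block* of three *phases*. Each phase is a *marker* spin followed by four *segments* of $\ell$ spins.
2. A call becomes a *call spin* followed by a *return spin*.
3. An *end spin* closes the chain.

Let $\kappa_{k,j}$ and $\rho_{k,j}$ be the $j$th call and return spins of chain $k$. The *drive* $\sigma_{k,0}$ of chain $k$ is defined by

$$\sigma_{K,0}=1,\qquad \sigma_{k,0}=\sum_{j=1}^r(-1)^{j-1}\kappa_{k+1,j}\quad(k<K).$$

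Let $n=\max_k n_k$ and $U_k=(4G+r+1)(n+1)^k$. Put $J_{k,n_k+1}=0$. Put $J_{k,i}=J_{k,i+1}$ if $\sigma_{k,i}$ is a return spin, and $J_{k,i}=J_{k,i+1}+U_k$ otherwise. Define

$$\Psi_{\rm clock}=\sum_{k=0}^K\sum_{i=1}^{n_k}J_{k,i}\,\sigma_{k,i-1}\sigma_{k,i}+\sum_{k=1}^K\sum_{j=1}^r(-1)^{j-1}\rho_{k,j}\,\sigma_{k-1,n_{k-1}} .$$

**Lemma 2:** Let $\Psi$ be $\Psi_{\rm clock}$ plus terms in which the only spins are markers, and which contribute at most $4G$ in absolute value to the coefficient of any marker. Then, whatever the other cells do, the spins change in a fixed order, and exactly one spin is unstable until the clock stops. Each execution of $P_k$ corresponds to a *pass*, in which the spins of chain $k$ change sign from left to right. The pass belonging to a call takes place between the changes of its call and return spins.

*Proof:* An update gives a spin the sign of its coefficient in $\Psi$. If $\sigma_{k,i}$ is not a return spin, this coefficient is $J_{k,i}\sigma_{k,i-1}+J_{k,i+1}\sigma_{k,i+1}$ plus a remainder. In absolute value the remainder is at most $J_{k-1,1}\le nU_{k-1}$ for a call spin, $r$ for an end spin, and $4G$ for a marker. It is zero for the other spins. In every case it is less than $U_k=J_{k,i}-J_{k,i+1}$. Hence the spin copies $\sigma_{k,i-1}$, provided that the latter is $\pm1$.

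The return spin $\rho_{k,j}$ has equal couplings to its two neighbours. It therefore takes the majority of three votes: those neighbours, and $(-1)^{j-1}$ times the end spin of chain $k-1$.

Say that a chain is *at rest* if all its spins equal its drive. Such a chain has no unstable spin. Initially every spin is $-1$, so all chains but the $K$th are at rest, since $r$ is odd. Suppose that chain $k$ has drive $\varepsilon=\pm1$, that all its spins are $-\varepsilon$, and that the lower chains are at rest. It is shown by induction on $k$ that, if the drive is held, chain $k$ makes a pass as described, and its last change leaves chains $0,\dots,k$ at rest.

Let an initial part of chain $k$, containing $j$ call spins, have changed to $\varepsilon$. The drive of chain $k-1$ is then $(-1)^{j-1}\varepsilon$, so each call spin reverses that drive when it changes. If the first unchanged spin is not a return spin, it is unstable. If it is $\rho_{k,j}$, its neighbours disagree and the third vote decides. This vote is $-\varepsilon$ until the end spin of chain $k-1$ changes, and $\varepsilon$ from then until the next call. So chain $k$ waits while chain $k-1$ makes its pass. The return spin then changes, and does not change back. Every other spin of chain $k$ agrees with its predecessor and, if it is a return spin, with its successor, and so is stable. □

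No chain ever has to be reset, since successive passes use opposite signs.

## 5. EXECUTION OF PROGRAMS

**Lemma 3:** Consider a program with cost $\Gamma\le s^{O(1)}$, at most $\Gamma$ inputs, small coefficients, $K=O(\log s/\log\log s)$ and $L=(\log s)^{O(1)}$. There is a standard machine with small weights and thresholds and $N=\tilde O(\Gamma)$ processors which, with probability at least $1-1/s$, does the following in $T=O(N\log^2s)$ steps. It makes the announcements of the program, and at time $T$ it holds the final value of a designated variable in a single processor.

*Proof:* Append to $P_K$ an instruction which copies the designated variable into every position of a new bank of size $\Gamma$. The cost is now $2\Gamma$. By Lemma 1 it suffices to construct a suitable network.

*The cells.* Besides the clock and the inputs, there are two cells $y,y'$ for each variable $y$. For each instruction $\iota$ there are *gate cells* $g_{\iota,y}$, one for each $y\in A_\iota$, and four *switches* $C_\iota^{\pm},S_\iota^{\pm}$. Write $C_\iota=C_\iota^++C_\iota^-$ ("clear") and $S_\iota=S_\iota^++S_\iota^-$ ("set"). The forms $F_{\iota,y}$ read the unprimed cells. Put

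$$Q=\sum_\iota\sum_{y\in A_\iota}g_{\iota,y}\,(8F_{\iota,y}+4+2y),$$

and let $H$ be 2 plus the sum of the absolute values of the coefficients of $Q$. Put

$$\Psi_{\rm data}=Q+\sum_y\big(2Hyy'-(H+1)y-Hy'\big)+H\sum_\iota\sum_{y\in A_\iota}\big(S_\iota(y+g_{\iota,y})-g_{\iota,y}-4C_\iota(y+y')\big),$$

and let $G$ be 1 plus the sum of the absolute values of its coefficients. If $\alpha_\iota,\beta_\iota,\gamma_\iota$ are the three markers of $\iota$, the polynomial of the network is

$$\Psi=\Psi_{\rm clock}+\Psi_{\rm data}+G\sum_\iota\sum_{\varepsilon=\pm1}\Big(C_\iota^\varepsilon(\varepsilon\alpha_\iota-\varepsilon\beta_\iota-1)+S_\iota^\varepsilon(\varepsilon\beta_\iota-\varepsilon\gamma_\iota-1)\Big).$$

Lemma 2 applies, so the clock traverses the blocks in the order in which the program executes its instructions. During a pass to sign $\varepsilon$, the choice of $G$ makes the field on $C_\iota^\varepsilon$ positive exactly between the changes of $\alpha_\iota$ and $\beta_\iota$. The field on $S_\iota^\varepsilon$ is positive exactly between the changes of $\beta_\iota$ and $\gamma_\iota$. All other switch fields are negative.

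*The multiplicities.* The cells $y,y'$ of a bank $A$ have multiplicity $\lceil\Gamma/|A|\rceil$. So do the gate cells and the block spins of every instruction which writes $A$. Switches and the remaining spins have multiplicity $\Gamma$. Take $\ell=\lceil\log_2(600\Gamma s)\rceil$. Each instruction, call or bank accounts for $O(\ell\Gamma)$ processors, so $N=O((K+1)L\ell\Gamma)=\tilde O(\Gamma)$. The cells of the appended bank have multiplicity 1, and any one of them serves as the output processor. The numbers $H$ and $G$ are small, and so is $(n+1)^K$, because $n=(\log s)^{O(1)}$. Hence all coefficients are small.

*Timing.* A segment of the block of $\iota$ is traversed from the change of the spin before it to the change of its last spin. Call the traversal *fair* if it includes an update of every switch and gate cell of $\iota$, and of both cells of every variable in $A_\iota$. Each of these cells has multiplicity at least that of the segment's spins. While the clock waits for one such spin, a given cell is therefore missed with probability at most $1/2$, conditionally on the past. It is missed throughout the traversal with probability at most $2^{-\ell}$.

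An execution of $\iota$ involves $12(3|A_\iota|+4)\le84|A_\iota|$ pairs of a segment and a cell. Thus all traversals are fair except with probability $168\Gamma2^{-\ell}<1/(3s)$.

The clock makes $s^{O(1)}$ changes, and the wait for a spin of multiplicity $m$ is geometric with mean $N/m$. Except with probability $1/(3s)$, every wait is $O((N/m)\log s)$. A block then takes $O(\ell|A_\iota|(N/\Gamma)\log s)$ steps. Call, return and end spins change at most three times per instruction executed. Summing over the execution gives $T=O(N\log^2s)$.

*Correctness.* Assume that all traversals are fair. Call the network *quiet* if all switches and gate cells are 0, and $y=y'$ is the current value of each variable. The initial state is quiet, and a quiet state persists outside the blocks. Consider the block of $\iota$, entered in a quiet state. The switches of all other instructions remain 0. The field on any gate cell is

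$$8F_{\iota',y}+4+2y-H(1-S_{\iota'}),$$

where $\iota'$ is its instruction. This is negative when $S_{\iota'}=0$, so the gate cells of other instructions also remain 0. When $S_{\iota'}=1$, it is positive iff $F_{\iota',y}\ge0$.

For $y\in A_\iota$, the fields on $y$ and $y'$ are

$$2Hy'-H-1+HS_\iota-4HC_\iota+q_y\qquad\text{and}\qquad 2Hy-H-4HC_\iota ,$$

where $q_y$ is the contribution of $Q$, and $|q_y|\le H-2$. For other variables the switch terms are absent. When those terms vanish, each of $y,y'$ copies the other. So the variables outside $A_\iota$ keep their values, and each $F_{\iota,y}$ is constant during the block. Since $\iota$ does not read its own bank, $q_y=2g_{\iota,y}$ for $y\in A_\iota$. For these $y$ the phases act as follows.

1. In the first segment $C_\iota$ becomes 1. Both fields are then negative, so $y=y'=0$ by the end of the second segment.
2. In the first segment $C_\iota$ falls and $S_\iota$ rises, in either order. Until both have happened, $y$ and $y'$ remain 0. Afterwards the field on $y$ is $2Hy'+2g_{\iota,y}-1$. If $F_{\iota,y}<0$, then $g_{\iota,y}$, $y$ and $y'$ remain 0. Otherwise they rise in that order, by the ends of the second, third and fourth segments respectively, and none falls back.
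3. In the first segment $S_\iota$ falls, and $y,y'$ keep their common value. By the end of the second segment the gate cells are 0.

The network is quiet again, and $\iota$ has been executed.

Let $O_a$ be the group of the gate cell for variable $a$ of the announcing instruction. That cell rises once when $a$ is announced, and at no other time. The resulting change of the port affects only the fields of gate cells of other instructions, and these fields stay negative. Lemma 1 with $\delta=1/(3s)$ completes the proof. □

## 6. EVALUATION OF THRESHOLD CIRCUITS

It remains to write an inexpensive program for a given circuit. A conventional threshold circuit can be applied within a program one layer at a time, with a fresh bank for each layer. The cost is its number of gates.

Integers are written in two's complement with $O(\log s)$ bits, so that an integer is a linear form in its bits. The bits of an affine form with small coefficients in $s^{O(1)}$ Boolean variables can be computed by $O(\log s)$ gates. They are found from the sign bit downwards, each by one gate which subtracts the contribution of the bits already found. The following result on generalized connection networks is also needed.

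**Lemma 4** (Ofman, 1965; Thompson, 1978): For each $h\ge2$ there is a Boolean circuit of size $O(h\log h)$ and depth $O(\log h)$, with data inputs $u_1,\dots,u_h$ and $O(h\log h)$ control inputs, with this property. For every map $\phi$ of $\{1,\dots,h\}$ into itself, some setting of the control inputs makes the outputs $u_{\phi(1)},\dots,u_{\phi(h)}$.

Let $W_1,\dots,W_m$ be $b\times b$ matrices of small integers, where $b,m\le s^{O(1)}$. A *multiplier* for them is a conventional threshold circuit with small weights and depth $O(\log s)$, together with a bit string, or *key*, for each matrix. Given the key of $W_j$ and any $Z\in\{0,1\}^b$, it outputs $W_jZ$. Its *size* counts inputs as well as gates.

**Lemma 5:** (a) There is a multiplier of size $\tilde O(b\sqrt m)$. (b) If each matrix has at most $f$ nonzero entries, there is a multiplier of size $\tilde O(b+f)$.

*Proof:* (a) Put $q=\lceil\sqrt m\rceil$, and arrange the matrices as the blocks of one $qb\times qb$ matrix $W$, filling unused places with zeros. A key gives the row and the column of a block, each by $q$ indicator bits. Using $qb$ AND gates, form the vector of length $qb$ which has $Z$ in the indicated column position and zeros elsewhere. Compute its product with $W$, using $O(\log s)$ gates per coordinate. The entries of $W$ occur only as weights of these gates. Finally select the indicated $b$ coordinates with $O(qb\log s)$ AND and OR gates.

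(b) The key lists the nonzero entries row by row, padded to length $f$, and supplies the control bits for the connection networks. One network delivers to each entry the bit of $Z$ belonging to its column, and AND gates form the products. Compute all $f+1$ prefix sums of the list of products, using $O(\log s)$ gates each. A further $O(\log s)$ networks deliver to each row the prefix sum at the end of that row. The differences between consecutive rows are the coordinates of $W_jZ$. □

**Theorem 1:** Let a circuit have $s$ gates, $e$ wires, depth $d$ and small coefficients. There is a standard machine with small weights and thresholds and

$$N=\tilde O\big(\min\{s+e,\ s\sqrt d,\ s^{4/3}\}\big)$$

processors which evaluates it in $O(N\log^2s)$ steps, with error probability at most $1/s$. This holds for both ordinary and on-line evaluation.

*Proof:* Assume that $s$ is large, and let $r$ be the least odd integer with $r\ge\log_2s$. The circuit will be padded with *idle* gates, which have no wires and are not announced, to a length $r^K\le s^{O(1)}$. Thus $K=O(\log s/\log\log s)$.

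The *intervals of level $k$* are the $r^{K-k}$ consecutive intervals of length $r^k$. For such an interval $I$, let $W_I=(w_{ij})_{i,j\in I}$, with $w_{ij}=0$ for $j\ge i$. Suppose that the matrices of level $k$ have a multiplier of size $\mu_k$, and put

$$\Lambda=r^K+\sum_{k=1}^Kr^{K-k}\mu_k .$$

A program of cost $\tilde O(\Lambda)$ is constructed first.

The *text* of an interval $\{i\}$ of level 0 consists of $a_i$ and a bit telling whether gate $i$ is idle. The text of a higher interval $I$ is the key of $W_I$, followed by the texts of its $r$ subintervals. The texts of any one level have equal lengths, totalling $O(\Lambda\log s)$.

Procedure $P_k$ is called once for each interval $I$ of level $k$. On entry a bank $X_k$ holds the text of $I$ and the numbers

$$t_i=\sum_{j<\min I}w_{ij}z_j-\theta_i\qquad(i\in I).$$

On exit a vector $Z_k$ holds $(z_i)_{i\in I}$. Procedure $P_0$ reads the port, tests whether $t_i+a_ix_i\ge0$, and announces the result unless the gate is idle. For $k\ge1$ the vector $Z_k$ occupies $r$ banks. Procedure $P_k$ sets them to zero, and then treats the subintervals $I_1,\dots,I_r$ in turn:

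1. Compute $W_IZ_k$ with the multiplier.
2. Write into $X_{k-1}$ the text of $I_j$ and the numbers $t_i+(W_IZ_k)_i$ for $i\in I_j$.
3. Call $P_{k-1}$.
4. Copy $Z_{k-1}$ into the $j$th bank of $Z_k$.

At step 1, $Z_k$ is correct on $I_1,\dots,I_{j-1}$ and zero elsewhere. Step 2 therefore establishes the entry condition for $I_j$, and the program is correct by induction.

Procedure $P_K$ begins by loading $X_K$ with constants. For ordinary evaluation it loads $t_i=a_ix_i-\theta_i$ instead, each bit of which depends on $x_i$ alone. In that case the port and the announcing instruction are omitted.

Each procedure has $O(r\log s)$ instructions. Apart from its calls and the initial loading, one execution of $P_k$ with $k\ge1$ costs $O(r\mu_k+r|X_{k-1}|)$, and one execution of $P_0$ costs $O(\log s)$. Each level thus costs $O(\Lambda\log s)$ in total, and Lemma 3 gives a machine with $N=\tilde O(\Lambda)$. The three bounds come from three ways of padding.

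(i) Pad at the end, so that $r^K\le rs$. At a level with $b=r^k$ there are $r^K/b$ matrices, each with at most $b^2$ nonzero entries. By Lemma 5,

$$\mu_k=\tilde O\big(b\min\{b,\sqrt{r^K/b}\}\big)=\tilde O(b\,s^{1/3}).$$

Hence $\Lambda=\tilde O(s^{4/3})$.

(ii) Before each gate insert as many idle gates as it has incoming wires, and then pad at the end, so that $r^K\le r(s+e)$. In any interval, the first non-idle gate receives no wire from within the interval. Each later one has all its inserted gates within the interval. So $W_I$ has at most $|I|$ nonzero entries, and Lemma 5(b) gives $\Lambda=\tilde O(s+e)$.

(iii) Let $b_0$ be the least power of $r$ with $b_0\ge s/d$. Cut the $d$ layers into at most $2d$ pieces of length at most $b_0$, and pad each piece to length $b_0$. Pad the number of pieces to a power of $r$, so that $r^K\le2r^2s$. If $r^k\le b_0$, every matrix of level $k$ is zero and $\mu_k=\tilde O(r^k)$. Each higher level has at most $2dr$ matrices, so Lemma 5(a) gives $\mu_k=\tilde O(r^k\sqrt d)$. Hence $\Lambda=\tilde O(s\sqrt d)$. □

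**Corollary 1:** A Boolean circuit with $s$ gates of bounded fan-in is evaluated by a standard machine in time $\tilde O(s)$. A language recognized by a deterministic multitape Turing machine in time $t(n)\ge n$ is recognized by a family of standard machines in time $t(n)(\log t(n))^{O(1)}$.

*Proof:* In the first case $e=O(s)$. The second follows, since such a language has Boolean circuits of size $O(t(n)\log t(n))$ (Pippenger & Fischer, 1979). □

**Corollary 2:** Consider $n$ deterministic threshold processors with polynomially bounded integer weights and thresholds, possibly with cycles, which are updated one at a time in a fixed cyclic order. For $n\le T\le n^{O(1)}$, a standard machine can simulate $T$ of these updates in time $\tilde O(Tn^{1/3})$.

*Proof:* Unroll the updates into a circuit with one gate per update, absorbing the initial states into the terms $a_ix_i$ and $\theta_i$. Pad each round of $n$ updates to the least power $b_0$ of $r$ with $b_0\ge n$, and then pad at the end. Up to the final padding, the weights have period $b_0$. A level with $b=r^k\le b_0$ therefore has $O(b_0/b)$ distinct matrices, and a higher level has $O(1)$. Lemma 5 gives $\mu_k=\tilde O(b\,n^{1/3})$ at every level. □

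## 7. A LOWER BOUND

The machines in this section need not be standard, and their size is unrestricted. The idea is that a short stretch of computation sees only the weights among the few processors which happen to be chosen. Those choices do not depend on which part of the circuit is being evaluated.

Let $b=2^p\ge2$. Let $f=(f_1,\dots,f_q)$ be a list of $b\times b$ Boolean tables, with $M=qb^2$ entries in all. The circuit $C_f$ has one *section* for each table. Section $j$ has four layers:

1. $2p$ gates copy their input bits, which form an *address* $(\alpha,\beta)$.
2. $2b$ gates compute the indicators $[\alpha=i]$ and $[\beta=k]$ for all $i$ and $k$.
3. For each $i$, a gate tests whether $[\alpha=i]+\sum_kf_j(i,k)[\beta=k]\ge2$.
4. An OR gate of the third layer yields $f_j(\alpha,\beta)$.

A section has $\nu=2p+3b+1\le5b$ gates and at most $3b^2$ wires, all of weight $\pm1$. The depth of $C_f$ is at most $4q$.

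**Lemma 6:** For some $f$, every machine which evaluates $C_f$ on-line takes time

$$\Omega\big(q\min\{b\sqrt q,\ b^2\}/\log M\big).$$

*Proof:* Suppose that every $C_f$ is evaluated on-line in time $T$ by some machine, which may depend on $f$. Put $t=\lceil10T/q\rceil$. Since $T\ge q$, it follows that $t\le11T/q$. It therefore suffices to show that $t=\Omega(\min\{b\sqrt q,b^2\}/\log M)$, and it may be assumed that $t\le M$.

Fix $f$ and its machine. A step can be generated from a uniform processor $v$ and an independent uniform $\xi\in(0,1)$. The processor becomes active iff its net input is at least $\ln(\xi/(1-\xi))$ times its current temperature.

Choose the $q$ addresses independently and uniformly, and set all other input bits to 0. Let $\Sigma_j$ consist of the time and the states of the non-input processors just after announcement number $(j-1)\nu$. If $j=1$, or if that announcement does not occur within $T$ steps, use the initial time and states. Then $\Sigma_j$ is independent of the $j$th address.

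A *trial* for $j$ and an address runs the machine for $t$ steps from $\Sigma_j$, while the port supplies that address followed by zeros. Its *result* is the $\nu$th announcement, or 0 if there are fewer. In a correct run of length at most $T$, at most $q/10$ sections take more than $t$ steps. Hence, for uniform $j$ and a uniform address, the result is the correct table entry with probability at least $\frac23\cdot\frac9{10}=0.6$.

The random choices made after $\Sigma_j$ are independent of $\Sigma_j$ and of the address. So this probability is unchanged if all $M$ trials share one sequence $(v_1,\xi_1),\dots,(v_t,\xi_t)$, drawn independently of $\Sigma_1,\dots,\Sigma_q$. By averaging, this sequence and $\Sigma_1,\dots,\Sigma_q$ can be fixed so that the list $\hat f$ of the $M$ results agrees with $f$ in at least $0.6M$ places.

The lists $\hat f$ which can arise in this way, from any machine whatever, are now counted. Such a list is determined by the following data.

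(i) Which of $v_1,\dots,v_t$ coincide, and whether each is the port, in $O_0$, in $O_1$, or none of these. There are at most $(4t)^t$ possibilities.

(ii) For each $j$, the states in $\Sigma_j$ of the non-input processors among $v_1,\dots,v_t$. Also, for each $j$ and $a$, the number of active members of $O_a$ in $\Sigma_j$, less $\lfloor|O_a|/2\rfloor$. This number may be truncated to the range from $-t$ to $t+1$, since it changes by at most $t$ in a trial. There are at most $2^{qt}(2t+2)^{2q}$ possibilities.

(iii) For $i=1,\dots,t$, the state taken by $v_i$ at step $i$ in each of the $M$ trials, unless $v_i$ is the port.

Fix (i), (ii), and the part of (iii) before step $i$. In each trial these determine the change $\delta_k\in\{-1,0,1\}$ made at each step $k<i$. They also determine the announcements so far, and hence the current port value $x$. In a trial for table $j$, processor $v_i$ becomes active iff

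$$\eta_{j,i}+w(\text{port},v_i)\,x+\sum_{k<i}w(v_k,v_i)\,\delta_k\ge0 .$$

The real number $\eta_{j,i}$ absorbs the contribution of $\Sigma_j$, the threshold, the temperature and $\xi_i$. It does not depend on the address.

The left sides are $M$ known linear forms in at most $q+t$ real unknowns. Homogeneous half-spaces in $D$ dimensions shatter at most $D$ points, so they induce at most $(M+1)^D$ patterns on $M$ points (Sauer, 1972). Step $i$ therefore has at most $(M+1)^{q+t}$ outcomes. Multiplying these bounds shows that there are at most

$$\exp\big(O(t(t+q)\log M)\big)$$

lists $\hat f$.

By the inequality of Hoeffding (1963), a fixed list agrees in $0.6M$ or more places with at most a fraction $\exp(-M/50)$ of all $f$. Every $f$ has such a list, so

$$t(t+q)\log M=\Omega(qb^2).$$

Thus $t=\Omega(b\sqrt{q/\log M})$ or $t=\Omega(b^2/\log M)$, as required. □

**Theorem 2:** There is a constant $c>0$ such that, for all sufficiently large $s$, each of the following is a lower bound on the time taken by every machine to evaluate on-line a suitable circuit with $s$ gates, weights in $\{-1,0,1\}$ and small thresholds:

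(a) $c\,s^{4/3}/\log s$;

(b) $c\,s\sqrt d/\log s$, with a circuit of depth at most $d$, for any $4\le d\le s^{2/3}$;

(c) $c\,e/\log s$, with a circuit of at most $e$ wires, for any $s\le e\le s^{4/3}$.

*Proof:* Apply Lemma 6, and append constant gates to bring the number of gates to $s$.

For (b), take $q=\lfloor d/4\rfloor$, and let $b$ be the largest power of two not exceeding $s/(5q)$. Then $b=\Omega(\sqrt q)$, and the bound is $\Omega(q^{3/2}b/\log s)=\Omega(s\sqrt d/\log s)$. Part (a) is the case $d=\lfloor s^{2/3}\rfloor$.

For (c), let $b$ be the largest power of two not exceeding $\max\{2,e/s\}$, and take $q=\lfloor s/(6b)\rfloor$. There are at most $3qb^2\le sb/2\le e$ wires. Since $b\le s^{1/3}$, it follows that $b=O(\sqrt q)$, and the bound is $\Omega(qb^2/\log s)=\Omega(e/\log s)$. □

The randomness of the order is essential here. With a prescribed order, each gate can be followed by four fresh processors which raise and then lower the count in the appropriate $O_a$, for a total of $5s$ steps.

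## 8. CONCLUSION

Random update order has been shown to cost only a polylogarithmic factor for Boolean circuits and multitape Turing machines. For on-line evaluation of threshold circuits with $s$ gates and small weights, its worst-case cost is a factor of $s^{1/3}$, up to polylogarithmic factors. Within that precision, a symmetric machine at fixed temperature attains the worst-case bound, and no use of asymmetry, real weights, annealing or extra processors improves on it.

Corollary 1 also bears on the simulation of Parberry and Schnitger (1989), which spends constant depth on every tick. Suppose that, for some $\varepsilon>0$, depth $O(T^{1-\varepsilon})$ and polynomial size sufficed for all standard sequential machines with small weights. Then every Boolean circuit of size $s$ would have an equivalent threshold circuit of polynomial size and depth $\tilde O(s^{1-\varepsilon})$.

The scope of these results depends on the following points.

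1. *On-line evaluation.* Theorem 2 does not cover ordinary evaluation, for which the optimal exponent remains open. By Theorem 1, a lower bound of $s^{1+\varepsilon}$ there would show that some function with $s$ threshold gates requires nearly $s^{1+\varepsilon}$ gates at polylogarithmic depth and small weights. No such trade-off appears to be known.
2. *Small weights.* The circuit in Theorem 1 must have small coefficients, so that partial sums have $O(\log s)$ bits. The cost of simulating circuits with arbitrary weights is not determined.
3. *Unbounded fan-in.* The machines of Theorem 1 are densely connected, and their weights grow polynomially. Nothing is claimed for bounded degree or bounded weights.
4. *Uniform choice.* Processors are chosen uniformly. The proof of Lemma 6 uses only that the choices are independent and identically distributed, so the lower bound holds for any fixed selection probabilities.
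5. *Finite time.* The machines start in a prescribed state and are read after a prescribed time. Their equilibrium distribution plays no part.
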